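# Convergence or Universality in Federated Learning and Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On quadratic losses, a local update method optimizes a surrogate loss described by one polynomial $p$ (Charles and Konečný, 2021). Many client procedures share the same $p$. We ask which surrogates belong to a procedure that still converges on all smooth, strongly convex losses, and what becomes of the others.

We prove a dichotomy. A procedure with fixed coefficients either always gives the server a monotone vector field, or can simulate every smooth vector field. In the second case, finding a fixed point to constant accuracy takes exponentially many gradient evaluations. A surrogate has a strongly monotone implementation exactly when $p$ has positive real part on the complex disc with diameter $[\mu,L]$, and the same disc gives its optimal contraction rate. We use these results to find sharp learning rate thresholds for FOMAML and the MAML surrogate. We also determine, up to absolute constants, the best post-adaptation accuracy of a monotone method.

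## 1 Introduction

In FedAvg (McMahan et al., 2017), Reptile (Nichol et al., 2018) and first-order MAML (FOMAML; Finn et al., 2017), each client evaluates several gradients and reports a linear combination of them. Charles and Konečný (2021) placed these algorithms in one family, LocalUpdate, indexed by the weights $\Theta$ of that combination. On quadratics, every member with a stable client learning rate descends a strongly convex surrogate loss. Even MAML agrees there with a member of the family. Wang (2026) has since found the exact bias–conditioning frontier of such surrogates under bounded gradient heterogeneity.

Less is known for other losses. FedAvg with local gradient descent remains a contraction on strongly convex clients (Malinovsky et al., 2020). However, its update need not be a gradient, and it can cycle on non-convex clients (Charles and Rush, 2021). The guarantees for FOMAML stop at an error floor. Fallah et al. (2020) reach approximate stationarity of the MAML objective, and Mishchenko et al. (2023) reach a neighborhood of the minimizer of averaged Moreau envelopes. These results leave open whether FOMAML converges to any point on strongly convex tasks.

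There is also a design freedom that quadratics hide: very different client procedures can have the same surrogate. This leads to our question. *Which surrogates have an implementation that converges on all smooth, strongly convex losses?*

**Contributions.** We answer this for all procedures that combine gradients with fixed coefficients.

1. One number, the *margin*, separates two regimes. With a nonnegative margin, approximate fixed points can be found at a dimension-free rate. With a negative margin, a bounded number of strongly convex clients can simulate any smooth dynamics, and finding an approximate fixed point in $\mathbb R^d$ takes $e^{\Omega(d)}$ gradient evaluations.
2. We locate the boundary within LocalUpdate. FOMAML with $s$ steps of size $\gamma$ crosses it at $s\gamma L\sim4\sqrt{\mu/L}$.
3. We find the optimal contraction rate among all implementations of a surrogate, and construct implementations that approach it with the minimum number of gradients.
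4. The surrogate of $s$-step MAML has a convergent implementation at every condition number exactly when $\gamma L\le h_s$, where $h_1=8/9$ and $sh_s\to2.30\ldots$. For large $s\gamma L$, we determine how much post-adaptation accuracy monotonicity costs.

Several of our tools have precedents. The margin is a performance estimation problem (Drori and Teboulle, 2014) built from the sector constraints of Lessard et al. (2016). Theorem 3(b) parallels the algebraic contractivity conditions for Runge–Kutta methods (Dahlquist and Jeltsch, 1979), whose behavior on convex gradients was studied by Sanz-Serna and Zygalakis (2020). Theorem 4 is modeled on the equivalence of A- and B-stability (Hairer and Türke, 1984), and its construction is a form of the bounded real lemma. Embedding arbitrary dynamics in a structured system is an idea of Smale (1976). Lemma 2 is a smooth version of the path-following instances of Hirsch et al. (1989) and Rubinstein (2016).

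**Notation.** Norms are Euclidean or operator norms. We fix $0<\mu<L$ and set
$$\kappa=\frac L\mu,\qquad m=\frac{L+\mu}2,\qquad r=\frac{L-\mu}2,\qquad \mathbb D=\{\lambda\in\mathbb C:|\lambda-m|\le r\}.$$

## 2 Problem Setup

A *population* is a finitely supported distribution over $\mu$-strongly convex, $L$-smooth losses $f_i:\mathbb R^d\to\mathbb R$. Every such loss satisfies
$$\|\nabla f(y)-\nabla f(y')-m(y-y')\|\le r\|y-y'\|.\tag{1}$$
All clients participate in every round and use exact gradients.

### 2.1 Local Update Rules

A *rule* with $K$ queries is a strictly lower triangular matrix $N\in\mathbb R^{K\times K}$ together with a vector $w\in\mathbb R^K$. Given the server model $x$, a client with loss $f$ computes
$$y_k=x-\sum_{j<k}N_{kj}g_j,\qquad g_k=\nabla f(y_k),\qquad G_f(x)=\sum_{k=1}^Kw_kg_k.\tag{2}$$
The server receives $G(x)=\mathbb E_i[G_{f_i}(x)]$. A *fixed point* is a point $x^\circ$ with $G(x^\circ)=0$. Equal rows of $N$ repeat a query and can be merged, so we take the rows to be distinct.

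Rules cover client momentum, learning rate schedules, proximal terms, and finite differences of fixed width. LocalUpdate with learning rate $\gamma$ and no proximal term has $N_{kj}=\gamma$ for $j<k$ and $w=\Theta$. We write $\Theta_{1:K}=(1,\dots,1)$ and $\Theta_K=(0,\dots,0,1)$.

If $f(x)=\frac12(x-c)^\top A(x-c)$, then $G_f(x)=p(A)(x-c)$, where
$$p(\lambda)=\lambda\,w^\top(I+\lambda N)^{-1}\mathbf 1.$$
We call $p$ the *profile* of the rule, and the rule an *implementation* of $p$. The matrix $p(A_i)$ is the surrogate Hessian $Q_iA_i$ of Charles and Konečný.

**Table 1.** Profiles of some rules with $s$ adaptation steps.

| Method | Weights | Profile |
|---|---|---|
| FedAvg, Reptile | $\Theta_{1:s}$ | $(1-(1-\gamma\lambda)^s)/\gamma$ |
| FOMAML | $\Theta_{s+1}$ | $\lambda(1-\gamma\lambda)^s$ |
| Equivalent of MAML on quadratics | $\Theta_{2s+1}$ | $p_s(\lambda):=\lambda(1-\gamma\lambda)^{2s}$ |

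**Assumption 1.** The profile is positive on $[\mu,L]$.

We assume this throughout. It says that the surrogate is always strongly convex, and it holds in Table 1 when $0<\gamma<1/L$.

## 3 Local Update Methods as Vector Fields

Call vectors $(v,g_1,\dots,g_K)$ *feasible* if
$$\|g_k-my_k\|\le r\|y_k\|\quad\text{for all }k,\qquad\text{where }y_k=v-\sum_{j<k}N_{kj}g_j.\tag{3}$$
The *margin* of the rule is
$$\sigma=\min\Big\{\Big\langle v,\sum_kw_kg_k\Big\rangle:\ (v,g)\text{ feasible},\ \|v\|=1\Big\}.$$
In terms of the Gram matrix of $(v,g)$, this is a semidefinite program of order $K+1$. Let $\ell$ be the maximum of $\|\sum_kw_kg_k\|$ over the same set.

**Theorem 1.** *Fix a rule.*

*(a) If $\sigma>0$, every population has a unique fixed point. The iteration $x_{t+1}=x_t-\sigma\ell^{-2}G(x_t)$ converges to it at rate $(1-\sigma^2/\ell^2)^{1/2}$.*

*(b) Suppose $\sigma=0$ and a fixed point lies within distance $R$ of $x_0$. Then the server can reach $\|G(x)\|\le\varepsilon$ in a number of rounds depending only on $\ell R/\varepsilon$.*

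*(c) If $\sigma<0$, there are $c,C>0$, depending only on the rule, $\mu$ and $L$, with the following property. For every $d\ge C$ there is a random population of at most $C$ infinitely differentiable losses on $\mathbb R^d$. Its client minimizers, and at least one fixed point, have norm at most $C$. Any randomized algorithm that evaluates at most $e^{cd}$ client gradients outputs a point with $\|G(x)\|\le c$ with probability at most $e^{-cd}$.*

Parts (a) and (b) are standard consequences of monotonicity. Part (c) says that nothing lies between monotonicity and exponential hardness. The algorithm in (c) may query individual clients at arbitrary points, so the bound covers every server optimizer. By contrast, gradient descent minimizes the average loss of the same clients in $O(\kappa\log(1/\varepsilon))$ steps.

The hardness comes from a universality property. Call a smooth map $U:\mathbb R^n\to\mathbb R^n$ *$B$-bounded* if it vanishes outside the ball of radius $B$ and $\|U\|,\|DU\|,\|D^2U\|\le B$ everywhere.

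**Theorem 2.** *Suppose $\sigma<0$ and fix $B>0$. There are $\varepsilon,a,c,C>0$ such that the following holds for every $n$ and every $B$-bounded $U$. Let $V(u)=u+U(u)$. There is a population of at most $C$ infinitely differentiable losses on $\mathbb R^n\times\mathbb R^{(K+2)n}$, with minimizers of norm at most $C$, whose field $G=(G^u,G^z)$ satisfies:*

1. *$G^u(u,z)=\varepsilon V(u)$ and $\|G^z(u,z)-az\|\le\frac a2\|z\|$ whenever $\|u\|\le B$ and $\|z\|\le1$;*
2. *$\|G(u,z)\|\ge c\min\{1,\|V(u)\|\}$ for all $(u,z)$;*
3. *each client gradient at $(u,z)$ depends on $U$ only through $U(u)$ and $DU(u)$.*

Every smooth vector field agrees on the unit ball with some such $V$. Under server gradient descent with a small learning rate, $z$ contracts while $u$ follows the Euler scheme for $\dot u=-V(u)$ exactly, as long as $u$ stays in the ball. Thus multiple stable fixed points and persistent oscillations both occur for strongly convex clients, from open sets of initial models.

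## 4 Convergence of Local Update Methods

### 4.1 Weights and Learning Rates

We first evaluate the sign of the margin in the main cases.

**Theorem 3.** *(a) For $\Theta_{s+1}$ with $0<\gamma<1/L$, the margin has the same sign as*
$$\arccos\frac rm-s\arcsin\frac{\gamma r}{1-\gamma m}.$$

*(b) Let $W=\operatorname{diag}(w)$. A rule has $\sigma\ge0$ for every $\mu\in(0,L)$ if and only if*
$$S:=\tfrac2LW+WN+N^\top W\succeq0.$$
*If $S\succ0$, then $\sigma>0$ for every such $\mu$.*

The critical learning rate in (a) lies below $1/L$ for every $\kappa>1$ and $s\ge1$. As $\kappa\to\infty$, it satisfies $s\gamma L=(4+o(1))/\sqrt\kappa$. Mishchenko et al. (2023, Theorem 5) show that one-step FOMAML reaches a neighborhood of their solution when $\gamma L\le1/\sqrt6$. For large $\kappa$, Theorem 2 applies on almost all of that range, so convergence to a neighborhood cannot be improved to convergence to a point.

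For $\Theta_{1:K}$ with $\gamma L\le1$, we have $S=\gamma\mathbf 1\mathbf 1^\top+(2/L-\gamma)I\succ0$. Taking nonnegative combinations, every positive nonincreasing $\Theta$ has positive margin.

The failure of one-step FOMAML can be repaired without changing its surrogate. Consider the message
$$\Big(1-\frac{\gamma L}2\Big)\nabla f(x)+\frac{\gamma L}2\,\nabla f\Big(x-\frac2L\nabla f(x)\Big).$$
It uses two gradients and has profile $\lambda(1-\gamma\lambda)$, as FOMAML does. Yet $S=\frac2L\begin{pmatrix}w_1&w_2\\w_2&w_2\end{pmatrix}\succ0$ for every $0<\gamma<1/L$.

### 4.2 Surrogates and Convergence Rates

We now determine when such a repair is possible. Following Charles and Konečný, define the *rate* $\rho(\eta)$ of a rule as the least $\rho$ such that $x_{t+1}=x_t-\eta G(x_t)$ satisfies
$$\|x_T-x^\circ\|\le\rho^T\|x_0-x^\circ\|$$
for all $T\ge1$. We require this for all populations, fixed points and initial models.

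**Theorem 4.** *Let $p$ be a real polynomial with $p(0)=0$ that is positive on $[\mu,L]$.*

*(a) For every $\eta>0$,*
$$\inf_{\text{implementations of }p}\rho(\eta)=\max_{\lambda\in\mathbb D}|1-\eta p(\lambda)|.$$
*The infimum is unchanged if we allow only $\deg p$ queries.*

*(b) Every implementation has $\sigma\le\min_{\mathbb D}\operatorname{Re}p$. An implementation with $\sigma>0$ exists if and only if $\operatorname{Re}p>0$ on $\mathbb D$.*

On quadratics, the rate is the maximum of $|1-\eta p|$ over $[\mu,L]$. Passing to general losses therefore replaces this interval by the disc on it. If $\operatorname{Re}p$ is negative anywhere in the disc, then *every* implementation of $p$ is universal and intractable, however many gradients it uses.

## 5 Comparing Meta-Learning Methods

**The MAML surrogate.** Define
$$h_s=\inf_{0<\phi<\pi/2}\frac{\sin b}{\cos\phi\,\sin(\phi+b)},\qquad b=\frac{\phi+\pi/2}{2s}.$$

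**Corollary 1.** *Let $0<\gamma L<1$. If $\gamma L\le h_s$, then for every $\mu$ the profile $p_s$ has an implementation with $2s+1$ queries and positive margin. If $\gamma L>h_s$, then for all large $\kappa$ every implementation has negative margin. Moreover,*
$$h_1=\frac89,\qquad\lim_{s\to\infty}2sh_s=\min_{0<t<\pi}\frac{\pi+t}{\sin t}=4.603\ldots$$

The implementation $\Theta_{2s+1}$ requires $s\gamma L\lesssim2/\sqrt\kappa$. A better implementation thus enlarges the usable range of learning rates by a factor of order $\sqrt\kappa$, with no extra gradients.

**Post-adaptation accuracy.** Beyond the threshold, a monotone rule must use a different surrogate. To measure the cost, take quadratic losses $f_i(x)=\frac12(x-c_i)^\top A_i(x-c_i)$. The average loss after $s$ gradient steps of size $\gamma$ is
$$\mathcal M(x)=\tfrac12\mathbb E_i\big[(x-c_i)^\top p_s(A_i)(x-c_i)\big].$$
The *adaptation ratio* $\mathcal A$ of a rule is the least constant such that $\mathcal M(x^\circ)\le\mathcal A\min\mathcal M$ for all such populations.

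**Theorem 5.** *Let $\tau=2s\gamma L$ and $E=(1-\gamma L)^{-2s}\ge e^\tau$. Suppose $\gamma L\le1/2$ and $4\le\tau\le\kappa$. Then, up to absolute constant factors,*
$$\inf_{\text{rules with }\sigma\ge0}\mathcal A\asymp\frac E{\tau^3}.$$
*The upper bound is achieved by a rule with $\sigma>0$.*

**Table 2.** Margins and adaptation ratios in the setting of Theorem 5.

| Method | Margin | Order of $\mathcal A$ |
|---|---|---|
| No local steps | positive | $E$ |
| Reptile | positive | $E/\tau$ |
| Order-optimal monotone rule | positive | $E/\tau^3$ |
| FOMAML | negative for large $\kappa$ | $\sqrt E$ |
| $\Theta_{2s+1}$ | negative for large $\kappa$ | $1$ |

MAML's worst-case advantage over ordinary training is exponential in $\tau$. A rule whose fixed points are tractable on all strongly convex tasks can recover a factor of order $\tau^3$ of that advantage, and no more.

## 6 Limitations and Discussion

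Our results concern exact gradients and fixed coefficients. They do not cover client line search, adaptive client optimizers, or exact MAML on non-quadratic losses, which uses Hessians.

The hard populations are worst-case constructions. Their constants are independent of dimension, but we have not optimized them, and they deteriorate as the margin approaches zero. Populations that are nearly quadratic or nearly homogeneous may behave much better. Finally, Theorem 5 measures relative error, and its upper bound does not limit the number of client queries.

## References

- Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.
- Z. Charles and K. Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973, 2021.
- G. Dahlquist and R. Jeltsch. Generalized disks of contractivity for explicit and implicit Runge–Kutta methods. Technical report, KTH, 1979.
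- Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.
- A. Fallah, A. Mokhtari and A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. *AISTATS*, 2020.
- C. Finn, P. Abbeel and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.
- E. Hairer and H. Türke. The equivalence of B-stability and A-stability. *BIT*, 1984.
- M. Hirsch, C. Papadimitriou and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat and P. Richtárik. From local SGD to local fixed point methods for federated learning. *ICML*, 2020.
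- B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- K. Mishchenko, S. Hanzely and P. Richtárik. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806, 2023.
- A. Nichol, J. Achiam and J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
- J. M. Sanz-Serna and K. Zygalakis. Contractivity of Runge–Kutta methods for convex gradient systems. *SIAM J. Numer. Anal.*, 2020.
- S. Smale. On the differential equations of species in competition. *J. Math. Biol.*, 1976.
- M. Wang. Faster to the wrong answer: the price of local updates in federated optimization. arXiv:2611.24057, 2026.

## A Proofs of Theorems 1 and 2

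### A.1 Linearized Rules

A pair satisfies $\|g-my\|\le r\|y\|$ if and only if $g=Hy$ for a symmetric $H$ with $\|H-mI\|\le r$. Indeed, we can take $H-mI$ to be a multiple of a reflection.

For symmetric matrices $H=(H_1,\dots,H_K)$, run (2) with $g_1=H_1y_1+e$ and $g_k=H_ky_k$ for $k\ge2$. The output is linear in $(x,e)$, and we write it as
$$J(H)x+P(H)e.$$
Let $\sigma(r')$ be the margin with $r'$ in place of $r$. Since feasibility involves only $K+1$ vectors,
$$\sigma(r')=\min\{\langle J(H)v,v\rangle:\ v\in\mathbb R^{K+1},\ \|v\|=1,\ \|H_k-mI\|\le r'\}.$$
Writing $H_k=mI+r'Z_k$ with $\|Z_k\|\le1$ shows that the margin is continuous in $(m,r')$.

The next lemma shows that a single loss can present prescribed Hessians to the successive queries.

**Lemma 1.** *Let $0<r'<r''$, $R>0$ and $d\ge K$. Let $H_k\in\mathbb R^{d\times d}$ be symmetric with $\|H_k-mI\|\le r'$. There is an $f\in C^\infty(\mathbb R^d)$ with $\|\nabla^2f-mI\|\le r''$ whose queries $Y_1=0,Y_2,\dots,Y_K$ from $x=0$ have the following property. The balls $B(Y_k,R)$ are disjoint, and $\nabla^2f=H_k$ on the $k$-th ball. Moreover, $\|\nabla f(0)\|$ is bounded independently of $d$ and $H$.*

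*Proof.* We first build $F=\frac m2\|\cdot\|^2+h$ on $\mathbb R^K$, with $h$ smooth and $\|\nabla^2h\|\le r'$, whose queried gradients from $0$ are linearly independent. Start with $h=0$, and suppose $g_1,\dots,g_{k-1}$ are independent. Since the rows of $N$ are distinct, so are $Y_1,\dots,Y_k$. Add to $h$ a bump with Hessian norm at most $r'/K$, supported away from $Y_1,\dots,Y_{k-1}$, that moves $\nabla F(Y_k)$ out of the span of the earlier gradients. After $K$ steps, the queries are distinct. Extend $h$ to $\mathbb R^d$ by composing with the projection onto $\mathbb R^K$.

Let $T_k$ be the quadratic with Hessian $H_k$ that has the same value and gradient as $F$ at $Y_k$. Given $\nu>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ such that:

- $\chi=1$ near $0$;
- $\chi=0$ beyond a third of the least distance between queries;
- $t|\chi'(t)|\le\nu$ and $t^2|\chi''(t)|\le\nu$.

A slowly varying function of $\log t$ suffices. Put
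$$f=F+\sum_k\chi(\|x-Y_k\|)\,(T_k-F).$$
At distance $t$ from $Y_k$, we have $|T_k-F|\le r't^2$ and $\|\nabla(T_k-F)\|\le2r't$. Hence $\nabla^2f$ is within $5\nu r'$ of $(1-\chi)\nabla^2F+\chi H_k$, which gives the Hessian bound for small $\nu$.

The gradients at the $Y_k$ are unchanged, so the queries are unchanged. Finally, replace $f$ by $\Lambda^2f(\cdot/\Lambda)$ for large $\Lambda$. This preserves the Hessian bounds and dilates the queries and their neighborhoods by $\Lambda$. None of $h,\chi,\Lambda$ depends on $d$ or $H$. ∎

### A.2 Proof of Theorem 2

We mix clients that nearly attain the negative margin with a quadratic client that nearly cancels it. The mixture is globally strongly monotone, but so weakly along one subspace that a small perturbation of the losses controls the field there.

Fix $r'\in(0,r)$ with $\sigma':=\sigma(r')<0$. Let $\xi>0$ be a small parameter. Constants in $O(\cdot)$ may depend on the rule, $\mu,L,r'$ and $B$. They do not depend on $\xi,n,U$, or the radius $R$ chosen below.

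**Step 1: choosing the Hessians.** For scalars $h=(h_1,\dots,h_K)$, expanding the recursion gives
$$P(h)=\sum_{j\ge0}\ \sum_{1=k_0<k_1<\dots<k_j}w_{k_j}\prod_{i=1}^j\big(-h_{k_i}N_{k_ik_{i-1}}\big).$$
We claim this polynomial is not constant. Some $w_k$ with $k\ge2$ is nonzero, since otherwise $J=w_1H_1$ and Assumption 1 would force $\sigma>0$. Every row of $N$ after the first is nonzero, so some path from $1$ to $k$ has a nonzero coefficient. Distinct paths give distinct monomials, which proves the claim.

Let $(H,v_0)$ attain $\sigma'$ in dimension $K+1$. Choose $h_k\in[m-r',m+r']$ with $P(h)\ne\langle v_0,P(H)v_0\rangle$. Replace $H_k$ by $H_k\oplus h_k\oplus m$, which has size $D=K+3$, and write $J,P$ for the resulting matrices.

Let $e$ be the first added coordinate vector. Pass to an orthonormal basis beginning with
$$v_0\cos\xi+e\sin\xi,\qquad-v_0\sin\xi+e\cos\xi.$$
In this basis,
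$$\sigma'\le J_{11}\le\sigma'+O(\xi^2),\qquad P_{12}=\sin\xi\cos\xi\,\big(P(h)-\langle v_0,Pv_0\rangle\big).$$
In the original basis, every diagonal entry of $J$ is at least $\sigma'$ and the last is $p(m)$. Thus $\operatorname{tr}J\ge(D-1)\sigma'+p(m)$. Define
$$\beta=2\xi^2-\sigma',\qquad\varepsilon_0=J_{11}+\beta,\qquad a_0=\frac{\operatorname{tr}J-J_{11}}{D-1}+\beta,\qquad\delta=\frac{\varepsilon_0}{P_{12}}.$$
For small $\xi$ we have $J_{11}<0$, and therefore
$$\beta>0,\qquad0<\varepsilon_0=O(\xi^2),\qquad a_0\ge\frac{p(m)}{D-1},\qquad|\delta|=O(\xi).\tag{4}$$
By continuity, choose $r''\in(r',(r+r')/2]$ with $\sigma(r'')\ge\sigma'-\xi^2$.

**Step 2: the population.** Write $x=(x_1,\dots,x_D)\in(\mathbb R^n)^D$, with $u=x_1$ and $z=(x_2,\dots,x_D)$. Matrices of size $D$ act blockwise. Fix a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and let
$$\psi(x)=\chi(\|z\|)\,\langle x_2,U(u)\rangle.$$
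This function is supported in the ball of radius $B+2$, and its gradient and Hessian are $O(1)$.

Take $f$ from Lemma 1 for the matrices $H_k\otimes I_n$, the bound $r''$, and a radius $R>B+2$. Set
$$f^\pm(x)=f(\pm x)+\delta\psi(x).$$
By (4), these losses are $\mu$-strongly convex and $L$-smooth for small $\xi$.

Let $\mathcal O$ be the group of signed permutations of the blocks $2,\dots,D$. Give the clients $f^\pm\circ O$, for $O\in\mathcal O$, equal weights with total $\omega=p(m)/(p(m)+\beta)$. Give the remaining weight to $\frac m2\|x\|^2$. Then
$$G(x)/\omega=\beta x+\operatorname*{avg}_{\pm,\,O}\ O^\top G_{f^\pm}(Ox).\tag{5}$$
Property 3 holds because $f$ and $\delta$ do not depend on $U$, and each $O$ fixes $u$.

**Step 3: far from the origin.** Let $G_0$ be the field (5) with $\delta$ replaced by $0$. The signs $\pm$ give $G_0(0)=0$. By (1), the difference of two runs of the rule is feasible, so
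$$\langle G_0(x),x\rangle/\omega\ge(\beta+\sigma(r''))\|x\|^2\ge\xi^2\|x\|^2.$$
Adding $\delta\psi$ changes each gradient map by $O(\xi)$ uniformly. Propagating this through the $K$ Lipschitz steps of (2) gives $\|G-G_0\|/\omega=O(\xi)\le1$. Hence
$$\|G(x)\|\ge\omega\qquad\text{whenever }\|x\|\ge R_0:=\max\{2\xi^{-2},B+1\}.\tag{6}$$

**Step 4: near the origin.** Choose $R$ large compared with $R_0$. By induction on $k$, the $k$-th query of $f^\pm$ from any $\|x\|\le R_0$ lies in $B(\pm Y_k,R)$. These balls are disjoint, so only the first query can meet the support of $\psi$. Thus
$$G_{f^\pm}(x)=\pm G_f(0)+Jx+\delta P\nabla\psi(x).$$
Averaging $O^\top JO$ removes the off-diagonal entries of $J$ and averages its last $D-1$ diagonal entries. So for $\|x\|\le R_0$,
$$G(x)/\omega=(\varepsilon_0u,\ a_0z)+\delta\Psi(x),\qquad\Psi(x)=\operatorname*{avg}_O\ O^\top P\nabla\psi(Ox).$$

When $\|z\|\le1$, we have $\nabla\psi(x)=(DU(u)^\top x_2,\ U(u),\ 0,\dots,0)$. The term in $x_2$ averages to zero, leaving $\Psi^u=P_{12}U(u)$. Therefore $G^u=\omega\varepsilon_0V(u)$.

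The map $\Psi$ is $O(1)$-Lipschitz and commutes with $(u,z)\mapsto(u,-z)$. Hence $\Psi^z(u,0)=0$, and by (4), $\|\delta\Psi^z\|\le\frac{a_0}2\|z\|$ for small $\xi$. This proves Property 1 with $\varepsilon=\omega\varepsilon_0$ and $a=\omega a_0$.

On the ball of radius $R_0$, we have shown that $\|G\|\ge\varepsilon\|V(u)\|$ if $\|z\|\le1$, and that $\|G\|\ge a/2$ otherwise. Together with (6), this proves Property 2.

Finally, the number of clients depends only on $K$. Each minimizer has norm at most $\|\nabla f^\pm(0)\|/\mu$, which is bounded independently of $n$ and $U$ by Lemma 1. ∎

### A.3 Proof of Theorem 1

By (1), the difference of two runs is feasible. Hence $G$ is $\ell$-Lipschitz and
$$\langle G(x)-G(x'),x-x'\rangle\ge\sigma\|x-x'\|^2.$$
For $\sigma>0$, expanding the square shows that $I-\sigma\ell^{-2}G$ is a contraction with the stated factor. This proves (a).

For (b), apply the same argument to $G(x)+\nu(x-x_0)$ with $\nu=\varepsilon/(2R)$. By monotonicity, its zero $x_\nu$ satisfies $\langle x_0-x_\nu,x_\nu-x^\circ\rangle\ge0$. Thus $\|x_0-x_\nu\|\le R$ and $\|G(x_\nu)\|\le\varepsilon/2$. It suffices to come within $\varepsilon/(2\ell)$ of $x_\nu$, and the contraction factor depends only on $\ell/\nu$.

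Part (c) uses the following lemma, proved in Appendix B.

**Lemma 2.** *There are absolute constants $B,c_0>0$ such that, for all large $n$, there is a random $B$-bounded $U$ on $\mathbb R^n$ with the following property. Any algorithm making at most $e^{n/1000}$ evaluations of $(U,DU)$ outputs a point with $\|u+U(u)\|<c_0$ with probability at most $e^{-n/1000}$.*

Apply Theorem 2 to this $U$ with $n=\lfloor d/(K+3)\rfloor$. In any leftover coordinates, add $\frac m2\|\cdot\|^2$ to every loss. By Brouwer's theorem, $-U$ has a fixed point $u$ with $\|u\|\le B$, and Property 1 gives $G(u,0)=0$. By Property 3, each client gradient can be simulated with one evaluation of $(U,DU)$. By Property 2, any point where $\|G\|$ is below a suitable constant solves the problem in Lemma 2. ∎

## B Proof of Lemma 2

We move the zero of the identity field along a long random curve. Let $T=\lfloor e^{n/1000}\rfloor$ and $M=3T+9$. Draw independent uniform unit vectors $e_0,\dots,e_{M+2}$. Let $\mathcal E$ be the event that all their pairwise inner products have absolute value at most $1/10$. Off $\mathcal E$, set $U=0$. We now define $U$ on $\mathcal E$.

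**The curve.** Let $\phi(t)=\exp(-1/(9/4-t^2))$ for $|t|<3/2$, and $\phi(t)=0$ otherwise. For $t\ge-1$, let $X(t)$ be the unit vector in the direction of $\sum_{j\ge0}\phi(t-j)e_j$. For $t\le-1$, let $X(t)=e_0$. Fix a smooth nondecreasing $\varrho$ with $\varrho(t)=t+1$ for $t\le0$ and $\varrho(t)=2$ for $t\ge2$. Put
$$\Gamma(t)=\varrho(t)X(t),\qquad-4\le t\le M+1.$$
Then $\Gamma(t)=(t+1)e_0$ for $t\le-1/2$, so the curve passes through $0$. Also $\langle\Gamma,\Gamma'\rangle\ge0$ for $t\ge-1$.

Any two points of the curve involve at most six of the $e_j$, whose Gram matrix has spectrum in $[1/2,3/2]$. For $t>-1/2$, at least two consecutive coefficients are nonzero. Their ratio has nonzero derivative because $(\log\phi)''<0$. Hence $\Gamma$ is injective and $\Gamma'\ne0$.

The coefficients repeat under $t\mapsto t+1$ for $t\ge2$, distant parameters use disjoint vectors, and the Gram matrices range over a compact set. Consequently the first four derivatives of $\Gamma$ are bounded by absolute constants, and for an absolute $c>0$,
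$$\|\Gamma'\|\ge c,\qquad\|\Gamma(t)-\Gamma(t')\|\ge c\min\{1,|t-t'|\}.$$

It follows that, for a small absolute $c_0\le1/20$, every $u$ within $5c_0$ of the curve has a unique nearest point $\Gamma(t)$. Indeed, the parameters of all candidates lie in a short interval on which $\|u-\Gamma(t)\|^2$ is uniformly strongly convex. For interior $t$, the implicit function theorem applied to $\langle u-\Gamma(t),\Gamma'(t)\rangle=0$ shows that $t=t(u)$ is smooth, with absolute bounds on its first two derivatives. Write
$$v=\Gamma'(t)/\|\Gamma'(t)\|,\qquad\nu=u-\Gamma(t)\perp v,\qquad q=\|\nu\|/c_0.$$

**The field.** Choose smooth functions, with absolute derivative bounds, as follows.

- $\omega(t)\in[0,1]$ equals $1$ on $[-2,M-1]$ and $0$ outside $(-3,M)$.
- $b(q)\in[0,1]$ equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$.
- $a(q)$ equals $1$ on $[0,1]$, equals $-1$ on $[2,3]$, is nonpositive on $[3,4]$, and vanishes on $[4,\infty)$.

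On the tube $\{-3<t<M,\ q<4\}$, set
$$U(u)=-\omega(t)\,[\,b(q)\Gamma(t)+a(q)v\,],$$
and set $U=0$ elsewhere. This map is $B$-bounded for an absolute $B$.

We claim that $V=u+U$ satisfies $\|V\|\ge c_0$, except in the part of the tube where $t>M-1$. The tube contains the open ball of radius $4c_0$ about $0$, so the claim holds outside the tube. Inside it, $V=(1-\omega b)\Gamma+\nu-\omega av$.

If $-1\le t\le M-1$, then $\omega=1$, and there are three cases.

- For $q\le2$, we have $V=\nu-av$, and either $a=1$ or $\|\nu\|\ge c_0$.
- For $2\le q\le3$, we have $\langle V,v\rangle=(1-b)\langle\Gamma,v\rangle+1\ge1$.
- For $q\ge3$, we have $V=u+|a|v$ with $\langle u,v\rangle\ge0$. Since $0$ is on the curve, $\|V\|\ge\|u\|\ge\|\nu\|\ge3c_0$.

If $t\le-1$, then $v=e_0$, and the component of $V$ orthogonal to $e_0$ is $\nu$. This suffices when $q\ge1$. When $q\le1$, we have $\langle V,e_0\rangle=(1-\omega)(t+1)-\omega\le-1$. The claim follows.

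**Hiding the endpoint.** For $t\ge0$, the vector $X(t)$ is a nonnegative combination of at most three vectors $e_j$, all with $j>t-3/2$. The coefficients sum to at most $\sqrt{3/0.8}<2$, so $\langle X(t),e_j\rangle\ge1/2$ for one of these $j$. Therefore any $u$ within $5c_0$ of $\Gamma(t)$ has $\|u\|\le3$ and $\langle u,e_j\rangle\ge1/4$.

Call $u$ *$k$-blind* if $\|u\|>3$, or if $\langle u,e_j\rangle<1/4$ for all $j>k$. For such $u$, every curve point within $5c_0$ has $t<k+3/2$. On $\mathcal E$, the pair $(U,DU)(u)$ can then be computed from the arc $t\le k+2$, which involves only $e_0,\dots,e_{k+3}$. Let $\Phi_k(u)$ be the result of that computation, set to zero where it is undefined.

Fix the algorithm's randomness and count its output as query $T+1$. Consider the simulated run in which query $i$ is answered by $\Phi_{3i}$. In this run, query $i$ depends only on $e_0,\dots,e_{3i}$. By the spherical cap bound, it fails to be $3i$-blind with probability at most $(M+3)e^{-n/288}$. Likewise, $\Pr(\mathcal E^c)\le(M+3)^2e^{-n/200}$.

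Outside an event of probability $2(M+3)^2e^{-n/288}\le e^{-n/1000}$, the event $\mathcal E$ holds and all simulated queries are blind. The true and simulated runs then agree by induction. If the output lies in the tube, it has $t<3(T+1)+3/2<M-1$. Hence $\|V\|\ge c_0$ at the output. ∎

## C Remaining Proofs

### C.1 Proof of Theorem 3

(a) By (3), $y_{k+1}=y_k-\gamma g_k$ ranges over the ball with center $(1-\gamma m)y_k$ and radius $\gamma r\|y_k\|$. This ball misses $0$, and the largest angle its points make with $y_k$ is $\arcsin\frac{\gamma r}{1-\gamma m}$. Similarly, $g_{s+1}\ne0$, and its largest angle with $y_{s+1}$ is $\arcsin\frac rm$. The angle between $v$ and the output $g_{s+1}$ is therefore at most
$$s\arcsin\frac{\gamma r}{1-\gamma m}+\arcsin\frac rm.$$
Every total rotation up to this value is feasible in a plane. Since the minimum defining $\sigma$ is attained, comparing this value with $\pi/2$ gives the sign.

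(b) The feasible set grows as $\mu$ decreases. By continuity, it suffices to decide whether $\sigma\ge0$ at $\mu=0$. There (3) reads $\langle g_k,y_k\rangle\ge\|g_k\|^2/L$, so
$$\Big\langle v,\sum_kw_kg_k\Big\rangle=\sum_kw_k\Big(\langle g_k,y_k\rangle-\frac{\|g_k\|^2}L\Big)+\frac12\sum_{j,k}S_{jk}\langle g_j,g_k\rangle.$$
If $S\succeq0$, its diagonal gives $w\ge0$, and both terms are nonnegative. If $S\succ0$ and $\mu>0$, the second term is positive because $\|g_1\|\ge\mu$.

Conversely, suppose $\sigma\ge0$ at $\mu=0$. Take any $a\in\mathbb R^K$ and any $b_k>a_k(Na)_k+a_k^2/L$. In the plane, set $v=(1,0)$ and $g_k=(\epsilon^2b_k,\ \epsilon a_k)$. Then
$$\langle g_k,y_k\rangle-\|g_k\|^2/L=\epsilon^2\big(b_k-a_k(Na)_k-a_k^2/L\big)+O(\epsilon^4).$$
These vectors are feasible for small $\epsilon$, so $\sum_kw_kb_k\ge0$. Letting each $b_k$ decrease to its lower bound gives $a^\top Sa\ge0$. ∎

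### C.2 Proof of Theorem 4

**Lower bounds.** Fix any implementation and any $\lambda\in\mathbb D$, and identify $\mathbb C$ with $\mathbb R^2$. Taking $v=1$ and $g_k=\lambda y_k$ gives feasible vectors with output $p(\lambda)$. Hence $\sigma\le\operatorname{Re}p(\lambda)$.

If $\lambda$ is interior to $\mathbb D$, these vectors arise from symmetric $H_k$ with $\|H_k-mI\|\le r'<r$. Pad these matrices with $mI$ and apply Lemma 1. The uniform population on $f(x)$ and $f(-x)$ then has $G(x)=J(H)x$ near $0$. One server step from a small multiple of $v$ shows that $\rho(\eta)\ge|1-\eta p(\lambda)|$. Continuity extends this to all of $\mathbb D$.

**A quadratic identity.** Let $K=\deg p$ and $\rho'>\max_{\mathbb D}|1-\eta p|$. In the variable $\zeta=(\lambda-m)/r$, the polynomial $R=(1-\eta p)/\rho'$ has modulus below $1$ on the unit circle.

The Fejér–Riesz theorem states that a nonnegative cosine polynomial of degree at most $K$ is the squared modulus of a real polynomial of degree at most $K$. So for small $\epsilon>0$, there is such a polynomial $R_1$ for which the family
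$$\mathcal S=(R,\ R_1,\ \epsilon,\ \epsilon\zeta,\dots,\epsilon\zeta^K)$$
satisfies $\sum_{F\in\mathcal S}|F|^2=1$ on the circle.

For $F=\sum_iF_i\zeta^i$, put $F^{[j]}=\sum_{i\ge j}F_i\zeta^{i-j}$. Then $\zeta F^{[j+1]}=F^{[j]}-F_j$. Comparing Fourier coefficients in $\sum_F|F|^2=1$ gives
$$\sum_{F,j}F_j^2=1,\qquad\sum_{F,j}F_jF^{[j]}=1.$$
Hence every linear functional $\varphi$ on real polynomials of degree at most $K$ satisfies
$$\varphi(1)^2=\sum_F\sum_{j=0}^K\Big[\varphi(F^{[j]})^2-\big(\varphi(F^{[j]})-F_j\varphi(1)\big)^2\Big]=\sum_F\varphi(F)^2+\sum_F\sum_{j=1}^K\Big[\varphi(F^{[j]})^2-\varphi(\zeta F^{[j]})^2\Big].$$

The polynomials $F^{[j]}$ with $j\ge1$ span those of degree below $K$. The sum of the outer products of their coefficient vectors is thus positive definite. Factor it as $ZZ^\top$ with $Z$ upper triangular. The columns of $Z$ are polynomials $\pi_1,\dots,\pi_K$ with $\deg\pi_k=k-1$, and they can replace the $F^{[j]}$ in the last double sum. Therefore the quadratic form
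$$\varphi(1)^2-\varphi(R)^2-\sum_{k=1}^K\big[\varphi(\pi_k)^2-\varphi(\zeta\pi_k)^2\big]\tag{7}$$
is at least $\epsilon^2\sum_{j=0}^K\varphi(\zeta^j)^2$, and so is positive definite. It stays positive definite after a small change to the constant terms of the $\pi_k$. We may thus assume that no $\pi_k$ vanishes at $\lambda=0$.

**The rule.** Rescale $\pi_k$ to a polynomial $\hat\pi_k$ with value $1$ at $\lambda=0$. By comparing degrees, there are unique $N$ and $w$ with
$$\hat\pi_k=1-\sum_{j<k}N_{kj}\,\lambda\hat\pi_j,\qquad p=\sum_kw_k\,\lambda\hat\pi_k.$$
This rule has $K$ queries and profile $p$.

Let $(v,g)$ be feasible for it. The polynomials $1,\lambda\hat\pi_1,\dots,\lambda\hat\pi_K$ form a basis, so we can define a vector-valued linear map by $\Lambda(1)=v$ and $\Lambda(\lambda\hat\pi_k)=g_k$. Then
$$\Lambda(\hat\pi_k)=y_k,\qquad\Lambda(\zeta\hat\pi_k)=(g_k-my_k)/r.$$
Feasibility says that $\|\Lambda(\zeta\pi_k)\|\le\|\Lambda(\pi_k)\|$. Summing (7) over the coordinates of $\Lambda$ gives $\|\Lambda(R)\|\le\|v\|$, that is,
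$$\Big\|v-\eta\sum_kw_kg_k\Big\|\le\rho'\|v\|.\tag{8}$$
Hence $I-\eta G$ is $\rho'$-Lipschitz for every population, which proves (a).

If $\operatorname{Re}p>0$ on $\mathbb D$, we can take $\rho'<1$ for small $\eta$. Then (8) gives $\sigma\ge(1-\rho')/\eta>0$, which completes (b). ∎

### C.3 Proof of Corollary 1

Let $\mathbb D_0$ be the disc with diameter $[0,L]$. As $\mu\downarrow0$, the discs $\mathbb D$ exhaust its interior. Each meets its boundary only at $L$, where $p_s>0$. By Theorem 4 and the strong minimum principle, it suffices to decide whether $\operatorname{Re}p_s\ge0$ on $\partial\mathbb D_0$.

By symmetry, take $\lambda=Le^{i\phi}\cos\phi$ with $0\le\phi<\pi/2$. A continuous argument of $p_s(\lambda)$ is $\phi-2s\vartheta$, where $\vartheta=-\arg(1-\gamma\lambda)\in[0,\pi/2)$. This argument starts at $0$ and stays below $\pi/2$. So the real part is nonnegative throughout exactly when $\vartheta\le b$ throughout. The last inequality is equivalent to
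$$0\le\operatorname{Im}\big[e^{ib}(1-\gamma\lambda)\big]=\sin b-\gamma L\cos\phi\,\sin(\phi+b).$$
This gives the threshold $h_s$.

For $s=1$, put $t=\cos^2b\in(0,1/2)$. The quotient defining $h_1$ becomes $1/(2t(3-4t))$, whose minimum is $8/9$. As $s\to\infty$, the function $\cos\phi\sin(\phi+b)/(2s\sin b)$ converges uniformly to $\sin(2\phi)/(\pi+2\phi)$, which gives the limit. ∎

### C.4 Proof of Theorem 5

For a profile $p$, let $\Delta(p)$ be the ratio of the maximum to the minimum of $p/p_s$ on $[\mu,L]$. We first record the Kantorovich-type estimate
$$\Delta/4\le\mathcal A\le\Delta.\tag{9}$$
The fixed point minimizes the surrogate, and a multiple of the surrogate lies between $\mathcal M$ and $\Delta\mathcal M$. This gives the upper bound.

For the lower bound, take two scalar clients with minimizers $0$ and $1$, whose curvatures minimize and maximize $p/p_s$. Weight them so that $x^\circ=1/2$. Then $\mathcal M(x)$ is proportional to $\Delta x^2+(1-x)^2$, so $\mathcal M(x^\circ)/\min\mathcal M=(\Delta+1)^2/(4\Delta)\ge\Delta/4$.

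Rescale so that $L=1$, and let $\Omega(\lambda)=(1-\gamma\lambda)^{-2s}$. Then $p/p_s=\Omega p/\lambda$ and $\Omega(1)=E$. Since $\gamma\le1/2$,
$$\tau\le(\log\Omega)'\le2\tau\quad\text{on }[0,1].\tag{10}$$

**Lower bound.** If $\sigma\ge0$, then $\operatorname{Re}p\ge0$ on $\mathbb D$ by Theorem 4. The map $t(\lambda)=(\lambda-\mu)/(1-\lambda)$ sends the interior of $\mathbb D$ to the right half-plane. Harnack's inequality there gives
$$\frac{p(\lambda_2)}{p(\lambda_1)}\ge\frac{t(\lambda_1)}{t(\lambda_2)}\qquad\text{for }\mu<\lambda_1<\lambda_2<1.$$
Take $\lambda_1=2/\tau$ and $\lambda_2=1-1/\tau$. Since $\mu\le1/\tau$, the right side is at least $\tau^{-2}$. By (10),
$$\Delta(p)\ge\frac{\Omega(\lambda_2)}{\Omega(\lambda_1)}\cdot\frac{\lambda_1}{\lambda_2}\cdot\tau^{-2}\ge2e^{-6}\frac E{\tau^3}.$$

**Upper bound.** Let $b=1+1/\tau-\lambda$ and define
$$p_*(\lambda)=\Big(\frac b\lambda+\tau^2\frac\lambda b\Big)^{-1}=\frac{\lambda b}{b^2+\tau^2\lambda^2}.$$
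The quotient $\lambda/b$ has positive real part on the open disc with diameter $[0,1+1/\tau]$, which contains $\mathbb D$. Hence $p_*$ is holomorphic with positive real part there.

Approximate $p_*/\lambda$ uniformly on $\mathbb D$ by its Taylor polynomials at $m$. This yields a real polynomial $p$ with $p(0)=0$, $\operatorname{Re}p>0$ on $\mathbb D$, and $\Delta(p)\le2\Delta(p_*)$. By Theorem 4, it has an implementation with positive margin.

It remains to bound $\Delta(p_*)$. Put $y=b+\tau\lambda$. The product $by$ is concave in $\lambda$ and exceeds $1$ at $\lambda=0$ and $\lambda=1$, so $by\ge1$ on $[0,1]$. Since $y^2/2\le b^2+\tau^2\lambda^2\le y^2$,
$$\frac\Omega{y^3}\le\frac{p_*}{p_s}\le2\Omega b^3.$$
By (10), the left side is at least $e^{\tau\lambda}/(2+\tau\lambda)^3\ge e/27$. With $t=\tau(1-\lambda)$, the right side is at most
$$2E\tau^{-3}(1+t)^3e^{-t}\le54e^{-2}E\tau^{-3}.$$
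Thus $\Delta(p_*)=O(E/\tau^3)$, and (9) completes the proof. ∎

The other ratios in Table 2 also follow from (9) and (10). Up to scaling and absolute constant factors, $p/p_s$ equals $\Omega$ without local steps, $\Omega/(1+\tau\lambda)$ for Reptile, $\sqrt\Omega$ for FOMAML, and $1$ for $\Theta_{2s+1}$.
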